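\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bx{\mathbf x}
\def\one{\mathbf 1}
\def\cH{\mathcal H}
\def\cX{\mathcal X}
\def\cN{\mathcal N}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cJ{\mathcal J}
\def\cO{\mathcal O}
\def\Tr{{\rm Tr}}

\begin{document}

\title{\bf Distributed Regression with Designed Data Blocks: Exact Bias Correction and the Limit on the Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed kernel regression learns a function from each block of a sample and averages the results. The local bias survives the averaging, and this limits the number of processors. We determine the limit when the blocks may be designed from the inputs and $Q\le N$ duplicates of the $N$ observations are allowed. Let $r$ and $\beta$ be the indices of regularity and effective dimension, with $2r+\beta>1$. Then $m$ processors of capacity $N/m$ can keep the minimax learning rate if and only if
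$$m=\cO\left(N^{\frac{2r+\beta-1}{2r+\beta}}+QN^{-\frac{\beta}{2r+\beta}}\right).$$
We also find the optimal rate beyond this limit, for all capacities of order at least $N^{\beta/(2r+\beta)}$. The lower bound covers every division that ignores the labels and every base algorithm that returns a kernel expansion over its block. The upper bound rests on an exact bias correction. From any data set one can draw weighted blocks, with size of the order of the effective dimension, on which the regularization kernel network is an unbiased estimator of the network trained on all the data and has controlled variance.
\end{abstract}

\section{Introduction}

The simplest way to run a kernel method on $N$ observations with $m$ processors is to give each processor a block of $n=N/m$ observations and to average the $m$ fitted functions \cite{ZDW,LGZ}. Averaging reduces the variance by a factor $m$ and leaves the bias as it is. The central question about this approach is therefore how large $m$ can be before the bias spoils the learning rate.

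Guo, Shi and Wu \cite{GSW} approached the question through the base algorithm. They replaced the regularization kernel network (RKN) by its bias corrected version (BCRKN) from \cite{Wu}. For regularity $\frac12\le r\le2$ and effective dimension of order $\lambda^{-\beta}$, they obtained the minimax rate $N^{-2r/(2r+\beta)}$ with
$$m\le N^{\frac{\min\{2,\,2r-1\}}{2r+\beta}},$$
and they left open what the true limit on $m$ is. For $r\le1$, Lin and Cevher \cite{LC} later reached every exponent below $\frac{2r+\beta-1}{2r+\beta}$.

These results concern blocks that are random and disjoint. However, the division of the data is also a part of the algorithm. One can choose the blocks after looking at the inputs, attach weights to the observations, and give an important observation to several processors. The purpose of this paper is to find the limit of distributed regression over all such choices. We prove that, for blocks of size $n\ge N^{\beta/(2r+\beta)}$ and $Q$ duplicates, the best possible mean squared error is of the order
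$$N^{-\frac{2r}{2r+\beta}}+\min\left\{(Nn)^{-\frac{2r}{2r+\beta+1}},\ (Qn)^{-\frac{2r}{2r+2\beta}}\right\},$$
with no logarithmic gap. Thus, as long as the blocks are disjoint, no design and no bias correction keeps the minimax rate beyond order $N^{(2r+\beta-1)/(2r+\beta)}$ processors. Duplicates do move the limit: each further processor costs a number of duplicates proportional to the effective dimension. In this way one reaches $N^{2r/(2r+\beta)}$ processors, with no assumption on the eigenfunctions, no upper limit on $r$, and no increase in the total storage.

The main tool is a bias correction that acts on the weights. Importance sampling gives the weight $1/p$ to an observation selected with probability $p$. We use $(1-h)/(p-h)$, where $h$ is a leverage score that is updated as the data are dealt out. This removes exactly the bias caused by the division.

Section \ref{sec:results} describes the method and states the results, and Section \ref{sec:discuss} compares them with the literature. Sections \ref{sec:pre}--\ref{sec:lower} contain the proofs.

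\section{Main results}\label{sec:results}

Let $K$ be a Mercer kernel on a compact metric space $\cX$ with $K(x,x)\le1$. Let $\cH_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. The sample $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from a distribution $\rho$ on $\cX\times[-1,1]$, with marginal $\rho_\cX$ and regression function $f^*$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_\cX}$, $L$ for the integral operator of $K$ on that space, and $L_K=\bE[K_x\otimes K_x]$ for the corresponding operator on $\cH_K$. For a positive operator $S$ on $\cH_K$ we put $\|f\|_S^2=\langle f,Sf\rangle_K$.

Our assumptions are those of \cite{GSW}, with some constants normalized. They are the regularity condition
\begin{equation}\label{eq:reg}
f^*=L^ru^*\quad\hbox{for some } r>0 \hbox{ and } \|u^*\|_\rho\le1,
\end{equation}
and, for some $C_0\ge1$ and $0<\beta\le1$, the effective dimension condition
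\begin{equation}\label{eq:cap}
\cN(\lambda)=\Tr\left((L_K+\lambda I)^{-1}L_K\right)\le C_0\lambda^{-\beta},\qquad \lambda>0.
\end{equation}
Blocks are described by index sets $J_1,\ldots,J_m$. Their \emph{number of duplicates} is $\sum_j|J_j|-|\bigcup_jJ_j|$.

\subsection{Exact bias correction for a single data set}

Fix any data set $\{(x_i,y_i)\}_{i=1}^s$ and $\lambda>0$. Nothing is assumed about the origin of the data in this subsection. Put $\sigma=s\lambda$ and $P_i=K_{x_i}\otimes K_{x_i}$. For weights $w\in[0,\infty)^s$ let $T_w=\sigma I+\sum_iw_iP_i$. The weighted RKN centered at $g\in\cH_K$ is
\begin{align}
\cA_w(g)&=\arg\min_{f\in\cH_K}\ \sum_{i=1}^sw_i(y_i-f(x_i))^2+\sigma\|f-g\|_K^2\nonumber\\
&=T_w^{-1}\Big(\sum_{i=1}^sw_iy_iK_{x_i}+\sigma g\Big).\label{eq:rkn}
\end{align}
It uses only the observations with $w_i>0$, and $\cA_w(g)-g$ lies in the span of their kernel functions. With unit weights, $\cA_\one(0)$ is RKN and $\cA_\one(\cA_\one(0))$ is BCRKN. We write
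$$T=T_\one,\qquad \tau_i=\langle K_{x_i},T^{-1}K_{x_i}\rangle_K\le\min\{1,\sigma^{-1}\},\qquad d=\sum_{i=1}^s\tau_i .$$
The $\tau_i$ are the leverage scores and $d$ is the empirical effective dimension.

\medskip\noindent{\bf The dealing procedure.} The parameters are the number $m$ of processors, a base probability $0<q\le\frac1{2m}$ and a constant $A\ge100$. We choose weights $w_{tj}$ for $t=1,\ldots,s$ in turn, and keep for each processor $j$ the operators
$$T_{t,j}=T+\sum_{i\le t}(w_{ij}-1)P_i,\qquad X_{t,j}=\tfrac14T+\sum_{i\le t}\left(w_{ij}-\tfrac34\right)P_i .$$
Step $t$ is as follows.
\begin{enumerate}
\item For each $j$ compute $h_{tj}=\langle K_{x_t},T_{t-1,j}^{-1}K_{x_t}\rangle_K$, $\ell_{tj}=\langle K_{x_t},X_{t-1,j}^{-1}K_{x_t}\rangle_K$ and
$$p_{tj}=\min\{1,\ q+A(\tau_t+\ell_{tj})\}.$$
\item If $\sum_jp_{tj}\le1$, give observation $t$ to at most one processor, choosing $j$ with probability $p_{tj}$. Otherwise give it to each $j$ independently with probability $p_{tj}$. Let $\chi_{tj}\in\{0,1\}$ indicate that $j$ receives it.
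\item If $p_{tj}=1$, set $w_{tj}=1$. Otherwise set
\begin{equation}\label{eq:weight}
w_{tj}=\chi_{tj}\,\frac{1-h_{tj}}{p_{tj}-h_{tj}}.
\end{equation}
\end{enumerate}
Proposition \ref{prop:barrier} shows that these quantities are well defined. The procedure reads no label. It produces weight vectors $w_j=(w_{ij})_{i\le s}$ and blocks $J_j=\{i:w_{ij}>0\}$. We denote expectation over the dealing by $\bE^*$.

\begin{theorem}\label{thm:deal}
For every data set and every $g\in\cH_K$ the following hold.
\begin{enumerate}
\item[(i)] $\bE^*[\cA_{w_j}(g)]=\cA_\one(g)$ for each $j$.
\item[(ii)] With the residuals $e_i=y_i-\cA_\one(g)(x_i)$,
$$\bE^*\Big\|\frac1m\sum_{j=1}^m\cA_{w_j}(g)-\cA_\one(g)\Big\|_T^2\le\frac8m\sum_{i=1}^s\frac{\tau_ie_i^2}{q+(A-2)\tau_i}.$$
\item[(iii)] $\bE^*|J_j|\le qs+5Ad$. For any $\xi>0$, with confidence at least $1-4me^{-\xi}$, every block has at most $2qs+520A(d+\xi)$ elements and the number of duplicates is at most $520Am(d+\xi)$.
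\item[(iv)] Let $\bar\tau>0$ satisfy $\max_i\tau_i\le\bar\tau\le\frac1{64Am}$, and let $1\le\kappa\le A/100$ be an integer. Then the blocks are pairwise disjoint with confidence at least
$$1-s\left(4^\kappa\bar\tau^{\kappa/2-1}+e^{-1/(16A\sqrt{\bar\tau})}\right).$$
\end{enumerate}
\end{theorem}

The map $\cA_\one$ is affine. So if $w_j$ and $w_j'$ come from two independent dealings, part (i) shows that the mean of $\cA_{w_j'}(\cA_{w_j}(0))$ is exactly the BCRKN estimator of the whole data set.

\subsection{Error bounds of distributed regression}

We first define the class of methods over which we optimize. Let $\bx=(x_1,\ldots,x_N)$ and let $\omega$ be a random seed independent of $D$. An \emph{$(n,Q)$-scheme} chooses blocks $J_1,\ldots,J_m$ from $(\bx,\omega)$, each with at most $n$ elements and with at most $Q$ duplicates in total. It returns
$$\overline f=\sum_{j=1}^m\hat f_j,\qquad \hat f_j\in{\rm span}\{K_{x_i}:i\in J_j\},$$
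where $\hat f_j$ is any measurable function of $(\bx,\omega)$ and the labels in $J_j$. The averaging coefficients are absorbed in the $\hat f_j$. The number $m$ is not restricted, and observations may be left unused. The definition covers distributed RKN, BCRKN, spectral algorithms and stochastic gradient methods, with arbitrary weights and arbitrary local tuning.

Our scheme has an integer parameter $\nu\ge1$. Take $\nu$ disjoint parts of $D$, each of size $s=\lfloor N/\nu\rfloor$, and deal each part to the $m$ processors independently. Let $\cA^{(k)}$ and $w_j^{(k)}$ denote the map \eqref{eq:rkn} and the weights for part $k$. Processor $j$ fits an RKN and corrects it $\nu-1$ times, and the results are averaged:
\begin{equation}\label{eq:alg}
f_{j,0}=0,\qquad f_{j,k}=\cA^{(k)}_{w_j^{(k)}}(f_{j,k-1}),\qquad \overline f=\frac1m\sum_{j=1}^mf_{j,\nu}.
\end{equation}
If a processor has received more than $n$ observations in all, or if there are more than $Q$ duplicates, we empty the blocks and return $0$. This makes \eqref{eq:alg} an $(n,Q)$-scheme. A processor needs to know only its own observations and their weights.

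The learning rates are expressed through
$$\Lambda=\Lambda(N,n,Q)=\max\left\{N^{-\frac1{2r+\beta}},\ \min\left\{(Nn)^{-\frac1{2r+\beta+1}},\ (Qn)^{-\frac1{2r+2\beta}}\right\}\right\},$$
where the last entry is $+\infty$ if $Q=0$. Below, constants and the meaning of ``large $N$'' depend only on $r,\beta,C_0,\nu$ and $a$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:reg} and \eqref{eq:cap} with $2r+\beta>1$, and let $\nu\ge r$. Let $Q\ge0$ and $aN^{\beta/(2r+\beta)}\le n\le N$ for some $a>0$. There are constants $A,B,c,C$ such that, with
$$\lambda=B\Lambda,\qquad q=\frac n{4N},\qquad m=\left\lfloor\min\left\{N/n,\ c(N\lambda+Q\lambda^\beta)\right\}\right\rfloor,$$
the scheme \eqref{eq:alg} satisfies $\bE\|\overline f-f^*\|_\rho^2\le C\Lambda^{2r}$ for large $N$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $r>0$ and $0<\beta\le1$. For large $N$ and all $n\ge1$, $Q\ge0$, there are a kernel on a finite set and a marginal $\rho_\cX$ satisfying \eqref{eq:cap} with the following property. For every $(n,Q)$-scheme, even one that knows $\rho_\cX$, some $\rho$ with this marginal satisfies \eqref{eq:reg} and
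$$\bE\|\overline f-f^*\|_\rho^2\ge c'\Lambda^{2r},$$
where $c'>0$ is a constant.
\end{theorem}

Together the two theorems give the limit on the number of processors.

\begin{corollary}\label{cor:limit}
Let $2r+\beta>1$, and let $1\le n\le N$ and $0\le Q\le N$ depend on $N$. The rate $\cO(N^{-2r/(2r+\beta)})$ is attained by $(n,Q)$-schemes, uniformly over all kernels and distributions satisfying \eqref{eq:reg} and \eqref{eq:cap}, if and only if
\begin{equation}\label{eq:limit}
\frac Nn=\cO\left(N^{\frac{2r+\beta-1}{2r+\beta}}+QN^{-\frac\beta{2r+\beta}}\right).
\end{equation}
In that case it is attained by \eqref{eq:alg} with at most $N/n$ processors.
\end{corollary}

At $Q=N$ the limit is $N^{2r/(2r+\beta)}$. For averages of regularization networks, the next proposition shows that this value cannot be exceeded for \emph{any} kernel and marginal with eigenvalues of order $k^{-1/\beta}$, however many duplicates are made.

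\begin{proposition}\label{prop:rank}
Let $r\ge\frac12$ and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_K$. Let $\overline f$ be a convex combination of estimators, each obtained from $0$ by finitely many steps \eqref{eq:rkn} on a block of at most $n$ observations. Suppose the blocks and all weights and parameters are chosen without the labels. Then some $\rho$ with marginal $\rho_\cX$ satisfies \eqref{eq:reg} and $\bE\|\overline f-f^*\|_\rho^2\ge\frac14\mu_{4n}^{2r}$.
\end{proposition}

The dealing procedure works with the whole kernel matrix. When $\frac12\le r\le1$, rough leverage scores suffice, at the price of a factor $\log N$ in the block size.

\begin{theorem}\label{thm:cheap}
Assume \eqref{eq:reg} with $\frac12\le r\le1$ and \eqref{eq:cap}. Let $aN^{\beta/(2r+\beta)}\log N\le n\le N$, $\nu=1$ and $q=n/(4N)$. Suppose numbers $\tilde\tau_i\in[\tau_i,3\tau_i]$ have been computed from the inputs, and replace steps 1 and 3 of the dealing by
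$$p_{tj}=\min\{1,\ q+100\tilde\tau_t\log N\},\qquad w_{tj}=\chi_{tj}/p_{tj}.$$
Put $\tilde\Lambda=\Lambda(N,n/\log N,Q)$. There are constants $B,c,C$ such that, with $\lambda=B\tilde\Lambda$ and $m=\lfloor\min\{N/n,\ c(N\lambda+Q\lambda^\beta)/\log N\}\rfloor$, the resulting $(n,Q)$-scheme satisfies $\bE\|\overline f-f^*\|_\rho^2\le C\tilde\Lambda^{2r}$ for large $N$.
\end{theorem}

\section{Relations to existing work and discussions}\label{sec:discuss}

For random disjoint blocks, sufficient conditions on $m$ are given in \cite{ZDW,LGZ,GSW,BM,LC,SW}. To compare, take $r=\beta=\frac12$ and assume only \eqref{eq:reg} and \eqref{eq:cap}. The result of \cite{GSW} then allows one processor, and that of \cite{LC} allows almost $N^{1/3}$. Corollary \ref{cor:limit} shows that no choice of disjoint blocks goes beyond order $N^{1/3}$. It also shows that $N^{5/6}$ duplicates, a vanishing fraction of the sample, are necessary and sufficient in order of magnitude for $N^{1/2}$ processors, and that $N^{2/3}$ processors are within reach. Limits that are sharp up to logarithms were found in \cite{SC,LSC} for averaged RKN with spline and Gaussian kernels on regular designs. Theorem \ref{thm:lower} differs from these in that the base algorithm and the blocks are both free.

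A good design also helps without duplicates, once the limit has been passed. Let $r\ge\frac12$, let $K(x,x)=1$ at one point of mass $\frac1{2n}$, and let $K$ vanish elsewhere. Take noiseless labels with $f^*=(2n)^{1/2-r}$ at that point. A random block misses the point with probability at least $\frac12$, and neither RKN nor BCRKN overshoots there. Their averages thus have error at least $\frac14(2n)^{-2r}$. The rate $(Nn)^{-2r/(2r+\beta+1)}$ of Theorem \ref{thm:upper} is better by a power of $N/n^{2r+\beta}$.

Theorem \ref{thm:deal} builds on ideas from randomized linear algebra. Ridge leverage scores were used for kernel regression in \cite{AM}. Averages of ridge estimators on leverage samples were studied in \cite{WGM}, and Theorem \ref{thm:cheap} is in that spirit. The closest work to part (i) is on determinantal sampling, which gives exactly unbiased least squares and ridge solutions \cite{DWH,DBPM}. Our weights are a sequential and adaptive form of that idea. Random rank one updates that preserve the mean of an inverse appear in \cite{BG} for graph Laplacians, and an approximate correction of importance weights by leverage scores appears in \cite{NLLM}. The operator $X_{t,j}$ is a lower barrier in the sense of \cite{BSS}, randomized as in \cite{CMP}. What we add is that unbiasedness can be kept together with the barrier, that the variance then follows from an exact identity, and that $m$ such samples can be coupled with few duplicates or none.

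This has a consequence for ordinary least squares in $\RR^d$. Parts (i)--(iii) use $\sigma>0$ only to make $T$ invertible. Taking $m=1$, $q=\frac1{2s}$ and $A=100+8/\varepsilon$ with $0<\varepsilon\le1$ gives an unbiased estimator of the least squares solution. It reads $\cO(d/\varepsilon)$ labels on average, and its expected loss is at most $1+\varepsilon$ times the minimum. The unbiased estimator of \cite{DWH} uses $\cO(d\log d+d/\varepsilon)$ labels, while the estimator of \cite{CP} uses $\cO(d/\varepsilon)$ labels and is not unbiased in general.

Finally we state the limits of our results. The exact dealing takes polynomial time but is more expensive than one fit on all the data. Theorem \ref{thm:upper} should thus be read as determining what small blocks can achieve. The scores in Theorem \ref{thm:cheap} can be computed with high probability in time $\cO(Nd^2)$ up to logarithms \cite{MM}, which is no more than the cost of $N/n$ direct local fits. The lower bound concerns sums of local kernel expansions. It does not apply to methods that select a local model according to the test point \cite{Tandon,ParK}, form blocks from the labels \cite{ZS}, use additional unlabeled data \cite{CLZ}, or communicate repeatedly \cite{LWZ}. For $2r+\beta\le1$, and for $n$ of smaller order than $N^{\beta/(2r+\beta)}$, we prove only the lower bound. As in \cite{GSW}, the parameters are chosen with knowledge of $r$ and $\beta$.

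\section{Preliminary lemmas}\label{sec:pre}

\begin{lemma}\label{lem:scalar}
Let $Y_1,\ldots,Y_s$ be adapted to a filtration $(\cF_t)$. Suppose that, given $\cF_{t-1}$, $Y_t$ is a finite sum of independent variables with values in $[0,1]$. Then, with confidence at least $1-e^{-\xi}$,
$$\sum_tY_t\le2\sum_t\bE[Y_t|\cF_{t-1}]+\xi .$$
\end{lemma}

\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, we have $\bE[e^{Y_t}|\cF_{t-1}]\le\exp(2\bE[Y_t|\cF_{t-1}])$. So $\exp\sum_t(Y_t-2\bE[Y_t|\cF_{t-1}])$ has mean at most $1$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\chi_1,\ldots,\chi_m$ be drawn with probabilities $p_1,\ldots,p_m$ as in step 2 of the dealing. For vectors $v_j$ in a Hilbert space and positive nonincreasing functions $\gamma_j$ on $\{0,1\}$,
$$\bE\Big\|\sum_j(\chi_j-p_j)v_j\Big\|^2\le2\sum_j\bE\|(\chi_j-p_j)v_j\|^2,\qquad \bE\prod_j\gamma_j(\chi_j)\le\prod_j\bE\gamma_j(\chi_j).$$
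\end{lemma}

\begin{proof}
Both claims are clear for independent variables, so let $\sum_jp_j\le1$. The cross terms in the first expectation add up to
$$-\sum_{j\ne l}p_jp_l\langle v_j,v_l\rangle\le\sum_jp_j\|v_j\|^2\sum_{l\ne j}p_l\le\sum_jp_j(1-p_j)\|v_j\|^2,$$
which is the sum of the diagonal terms. For the second claim we may scale so that $\gamma_j(\chi)=1-c_j\chi$ with $0\le c_j<1$. It then reads $1-\sum_jc_jp_j\le\prod_j(1-c_jp_j)$.
\end{proof}

The next lemma is the matrix Bernstein inequality \cite[Theorem 7.7.1]{Tropp}.

\begin{lemma}\label{lem:bernstein}
Let $Z_i$ be finitely many independent centered random symmetric matrices with $\lambda_{\max}(Z_i)\le U$ and $\sum_i\bE Z_i^2\le V$. For $t\ge\|V\|^{1/2}+U/3$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\,\Tr V}{\|V\|}\exp\left(-\frac{t^2/2}{\|V\|+Ut/3}\right).$$
\end{lemma}

Write $L_\lambda=L_K+\lambda I$ and $\|f\|_\lambda^2=\|f\|_{L_\lambda}^2=\|f\|_\rho^2+\lambda\|f\|_K^2$. Also put $\cN_x=\|L_\lambda^{-1/2}K_x\|_K^2$, so that $\cN_x\le1/\lambda$ and $\bE\cN_x=\cN(\lambda)$.

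\begin{lemma}\label{lem:operator}
Let $x_1,\ldots,x_s$ be drawn independently from $\rho_\cX$, and let $18/s\le\lambda\le1$. Then $T\ge\frac s2L_\lambda$ with confidence at least $1-8\lambda^{-1}e^{-s\lambda/18}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be an orthogonal projection of finite rank and $e$ a unit vector in its range. Put $v_i=\Pi L_\lambda^{-1/2}K_{x_i}$ and $\Sigma=\bE[v_i\otimes v_i]\le I$. Apply Lemma \ref{lem:bernstein} with
$$Z_i=\frac{\Sigma-v_i\otimes v_i}s,\qquad U=\frac1{s\lambda},\qquad V=\frac{\Sigma+e\otimes e}{s\lambda},\qquad t=\frac12 .$$
Here $1\le s\lambda\|V\|\le2$ and $\Tr V/\|V\|\le2/\lambda$. Letting $\Pi$ increase to $I$, we get $L_\lambda^{-1/2}(L_\lambda-T/s)L_\lambda^{-1/2}\le\frac12I$ with the stated confidence.
\end{proof}

We shall also use an elementary fact. If $S\ge\frac sbL_\lambda$ for some $b>0$, then $\|L_\lambda^{1/2}S^{-1}L_\lambda^{1/2}\|\le b/s$. Hence, with $\sigma=s\lambda$,
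\begin{equation}\label{eq:inverse}
\|S^{-1}g\|_\lambda\le\frac bs\|L_\lambda^{-1/2}g\|_K\qquad\hbox{and}\qquad\|\sigma S^{-1}g\|_\lambda\le b\|g\|_\lambda .
\end{equation}

\section{Analysis of the dealing procedure}\label{sec:deal}

In this section the data are fixed, and $\cF_t$ is generated by the first $t$ steps for all processors. Every random variable takes finitely many values. We omit the index $j$ when only one processor is involved. Put
$$z_t=\left(w_t-\tfrac34\right)\ell_t,\qquad\bar\ell_t=\min\{\ell_t,1\}.$$

\begin{proposition}\label{prop:barrier}
For every $t$, the operator $X_t$ is positive and invertible, and $T_t\ge\frac12T$. For each integer $1\le\kappa\le A/100$,
\begin{equation}\label{eq:drift}
\bE^*[(1+z_t)^{-\kappa}|\cF_{t-1}]\le1-\bar\ell_t/8,
\end{equation}
and $\langle v,X_t^{-1}v\rangle_K^\kappa$ is a supermartingale for every $v\in\cH_K$.
\end{proposition}

\begin{proof}
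Since $T_t-X_t=\frac34T-\frac14\sum_{i\le t}P_i\ge\frac12T$, the bound on $T_t$ follows from the positivity of $X_t$. We prove the latter by induction, starting from $X_0=\frac14T$.

Assume it at time $t-1$, so that $h_t\le2\tau_t$. If $p_t<1$, then $\ell_t\le p_t/A$ and $h_t\le2p_t/A$. Therefore
\begin{equation}\label{eq:wbounds}
p_t-h_t\ge q+(A-2)\tau_t>0,\qquad\frac1{p_t}\le\frac{1-h_t}{p_t-h_t}\le\frac2{p_t}.
\end{equation}
In particular every nonzero weight is at least $1$, and in that case $X_t\ge X_{t-1}$. If $w_t=0$, then $\ell_t<1/A$, and $P_t\le\ell_tX_{t-1}$ gives $X_t\ge(1-\frac34\ell_t)X_{t-1}$. This completes the induction.

We turn to \eqref{eq:drift}. If $p_t=1$, then $z_t=\ell_t/4$ and the inequality is immediate. If $p_t<1$, then \eqref{eq:wbounds} gives
$$|z_t|\le\frac2A,\qquad\bE^*[z_t|\cF_{t-1}]\ge\frac{\ell_t}4,\qquad\bE^*[z_t^2|\cF_{t-1}]\le\frac{5\ell_t^2}{p_t}\le\frac{5\ell_t}A .$$
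As $(1-2/A)^{-\kappa-2}\le2$, Taylor's formula yields $(1+z_t)^{-\kappa}\le1-\kappa z_t+2\kappa^2z_t^2$. The conditional mean of the right side is at most $1-\kappa\ell_t/4+\kappa\ell_t/10\le1-\ell_t/8$.

Finally let $\phi_t=\langle v,X_t^{-1}v\rangle_K$. By the Cauchy--Schwarz inequality, $\langle v,X_{t-1}^{-1}K_{x_t}\rangle_K^2=\theta\phi_{t-1}\ell_t$ for some $\cF_{t-1}$-measurable $\theta\in[0,1]$. The Sherman--Morrison formula gives
$$\phi_t=\phi_{t-1}\left(1-\theta+\frac\theta{1+z_t}\right).$$
By convexity, $\phi_t^\kappa\le\phi_{t-1}^\kappa\left(1-\theta+\theta(1+z_t)^{-\kappa}\right)$. The last claim now follows from \eqref{eq:drift}.
\end{proof}

\begin{proposition}\label{prop:mart}
Let $g_1,\ldots,g_m\in\cH_K$ and $f_j=\cA_{w_j}(g_j)$. Then $\bE^*f_j=\cA_\one(g_j)$ and
\begin{equation}\label{eq:var1}
\bE^*\|f_j-\cA_\one(g_j)\|_T^2\le4\sum_{i=1}^s\frac{\tau_i\,(y_i-\cA_\one(g_j)(x_i))^2}{q+(A-2)\tau_i}.
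\end{equation}
Moreover, for every bounded positive operator $S$,
\begin{equation}\label{eq:varm}
\bE^*\Big\|\sum_j(f_j-\bE^*f_j)\Big\|_S^2\le2\sum_j\bE^*\|f_j-\bE^*f_j\|_S^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix a processor and consider the objective in which only the first $t$ weights have been changed,
$$\cJ_t(f)=\sum_{i\le t}w_i(y_i-f(x_i))^2+\sum_{i>t}(y_i-f(x_i))^2+\sigma\|f-g\|_K^2 .$$
Let $f^t$ be its minimizer. Then $f^0=\cA_\one(g)$, $f^s=\cA_w(g)$, and
\begin{equation}\label{eq:square}
\cJ_t(f)=\cJ_t(f^t)+\|f-f^t\|_{T_t}^2 .
\end{equation}
With $\epsilon_t=y_t-f^{t-1}(x_t)$ we have
$$\cJ_t(f^{t-1}+v)=\cJ_{t-1}(f^{t-1})+\|v\|_{T_{t-1}}^2+(w_t-1)(\epsilon_t-v(x_t))^2 .$$
Put $\zeta_t=\frac{w_t-1}{1+(w_t-1)h_t}$. Minimizing over $v$ gives
\begin{equation}\label{eq:increments}
f^t-f^{t-1}=\zeta_t\epsilon_tT_{t-1}^{-1}K_{x_t},\qquad\cJ_t(f^t)-\cJ_{t-1}(f^{t-1})=\zeta_t\epsilon_t^2 .
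\end{equation}
If $p_t=1$, then $\zeta_t=0$. Otherwise, substituting the two values in \eqref{eq:weight} shows that
$$\zeta_t=\frac{\chi_t-p_t}{p_t(1-h_t)}.$$
Thus $\zeta_t$ has conditional mean zero, and both $f^t$ and $\cJ_t(f^t)$ are martingales. The first of them gives $\bE^*f^s=f^0$.

The second gives $\bE^*\cJ_s(f^s)=\cJ_0(f^0)$. Taking $t=s$ and $f=f^0$ in \eqref{eq:square}, we obtain the identity
$$\bE^*\|f^s-f^0\|_{T_s}^2=\bE^*\cJ_s(f^0)-\cJ_0(f^0)=\sum_{i=1}^s(\bE^*w_i-1)(y_i-f^0(x_i))^2 .$$
If $p_i=1$, then $w_i=1$. Otherwise, by \eqref{eq:wbounds},
$$\bE^*[w_i|\cF_{i-1}]-1=\frac{h_i(1-p_i)}{p_i-h_i}\le\frac{2\tau_i}{q+(A-2)\tau_i}.$$
Since $T_s\ge\frac12T$, this proves \eqref{eq:var1}.

By \eqref{eq:increments}, $f_j-\bE^*f_j=\sum_t(\chi_{tj}-p_{tj})v_{tj}$ with $\cF_{t-1}$-measurable vectors $v_{tj}$. Increments at different times are orthogonal. So \eqref{eq:varm} follows by applying Lemma \ref{lem:round} to the vectors $S^{1/2}v_{tj}$ at each time.
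\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:deal}]
Parts (i) and (ii) follow from Proposition \ref{prop:mart} with $g_j=g$ and $S=T$.

(iii) Proposition \ref{prop:barrier} with $v=K_{x_i}$ gives
\begin{equation}\label{eq:moments}
\bE^*\ell_{ij}^\kappa\le(4\tau_i)^\kappa,\qquad1\le\kappa\le A/100 .
\end{equation}
In particular $\bE^*p_{ij}\le q+5A\tau_i$, which proves the bound on $\bE^*|J_j|$.

Now fix a processor. Take determinants on the span of $K_{x_1},\ldots,K_{x_s}$, which is invariant under every $X_t$. Since $\det X_t=(1+z_t)\det X_{t-1}$,
$$\sum_t\log(1+z_t)=\log\frac{\det X_s}{\det X_0}\le\Tr\left(X_0^{-1}(X_s-X_0)\right)\le4\sum_tw_t\tau_t .$$
By \eqref{eq:drift}, $\prod_te^{\bar\ell_t/8}(1+z_t)^{-1}$ has mean at most $1$. So, with confidence at least $1-e^{-\xi}$,
$$\frac18\sum_t\bar\ell_t\le4\sum_tw_t\tau_t+\xi .$$
By \eqref{eq:wbounds}, $w_t\tau_t$ lies in $[0,1]$ and has conditional mean at most $2\tau_t$. Lemma \ref{lem:scalar} gives $\sum_tw_t\tau_t\le4d+\xi$ with confidence at least $1-e^{-\xi}$. Since $p_t\le q+A(\tau_t+\bar\ell_t)$, these two events imply
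\begin{equation}\label{eq:extra}
\sum_t(p_t-q)\le129A(d+\xi).
\end{equation}
Applying Lemma \ref{lem:scalar} to the $\chi_t$ then bounds the block size by $2qs+258A(d+\xi)+\xi$.

Duplicates arise only at steps with $\sum_jp_{tj}>1$. At such a step the $\chi_{tj}$ are conditionally independent, and $mq\le\frac12$ gives $\sum_jp_{tj}\le2\sum_j(p_{tj}-q)$. Apply Lemma \ref{lem:scalar} with $Y_t=\sum_j\chi_{tj}$ at these steps and $Y_t=0$ at the others. By \eqref{eq:extra} there are at most $516Am(d+\xi)+\xi$ duplicates. In all we have excluded $3m+1$ events, each of probability at most $e^{-\xi}$.

(iv) Fix $i$ and put $b=\sqrt{\bar\tau}$. If observation $i$ is duplicated, then $\sum_jp_{ij}>1$, and hence $\sum_j\ell_{ij}>\frac1{4A}$. By \eqref{eq:moments},
$$\Pr\Big[\max_j\ell_{ij}>b\Big]\le m(4\bar\tau/b)^\kappa\le4^\kappa\bar\tau^{\kappa/2-1}.$$
Let $\phi_{tj}=\langle K_{x_i},X_{t,j}^{-1}K_{x_i}\rangle_K$. Given $\cF_{t-1}$, it is a nonincreasing function of $\chi_{tj}$. By Lemma \ref{lem:round} and Proposition \ref{prop:barrier}, $\prod_j(1+\phi_{tj}/b)$ is a supermartingale. At time $i-1$ this gives
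$$\bE^*\prod_j(1+\ell_{ij}/b)\le e^{4m\bar\tau/b}\le e^{1/(16Ab)}.$$
If $\max_j\ell_{ij}\le b$ and $\sum_j\ell_{ij}>\frac1{4A}$, the product exceeds $e^{1/(8Ab)}$, because $\log(1+x)\ge x/2$ on $[0,1]$. By Markov's inequality this has probability at most $e^{-1/(16Ab)}$. A union bound over $i$ finishes the proof.
\end{proof}

\section{Error analysis for distributed regression}\label{sec:upper}

We compare the local iterates in \eqref{eq:alg} with the pooled iterates $F_k$ and the population iterates $G_k$. These are defined by $F_0=G_0=0$ and
$$F_k=\cA_\one^{(k)}(F_{k-1}),\qquad G_k=L_\lambda^{-1}\left(\bE[yK_x]+\lambda G_{k-1}\right).$$
In $L^2_{\rho_\cX}$ we have $f^*-G_k=\lambda^k(L+\lambda I)^{-k}f^*$. Since $\|L\|\le1$, condition \eqref{eq:reg} gives
\begin{equation}\label{eq:approx}
\|G_k-f^*\|_\rho\le\lambda^{\min\{r,k\}}.
\end{equation}
Let $T^{(k)}$ be the operator $T$ of part $k$. Let $\Omega$ be the event that $T^{(k)}\ge\frac s2L_\lambda$ for all $k\le\nu$, and write $\bE_\Omega[\,\cdot\,]=\bE[1_\Omega\,\cdot\,]$. The letter $C$ denotes constants that may change from line to line.

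\begin{proposition}\label{prop:error}
Assume \eqref{eq:reg} and \eqref{eq:cap} with $2r+\beta\ge1$, and let $1/s\le\lambda\le1$. Then the averages $\overline f_k=\frac1m\sum_jf_{j,k}$ satisfy
$$\bE_\Omega\|\overline f_\nu-G_\nu\|_\lambda^2\le\frac{C\lambda^{-\beta}}{mqs}.$$
\end{proposition}

\begin{proof}
We begin with the pooled iterates. The conditional variance of $y$ is at most $1$, and $\cN_x\le1/\lambda$. So \eqref{eq:approx} gives, for $k\ge1$,
\begin{equation}\label{eq:V}
\bE\left[(y-G_k(x))^2\cN_x\right]\le\cN(\lambda)+\lambda^{2\min\{r,1\}-1}\le(C_0+1)\lambda^{-\beta}.
\end{equation}
With $i$ running over part $k$, put
$$\Delta_k=\frac1s\sum_i(y_i-G_k(x_i))K_{x_i}-\lambda(G_k-G_{k-1}).$$
This is a centered average of independent vectors. Hence $\bE\|L_\lambda^{-1/2}\Delta_k\|_K^2\le C\lambda^{-\beta}/s$ by \eqref{eq:V}. Formula \eqref{eq:rkn} gives
$$T^{(k)}(F_k-G_k)=s\Delta_k+\sigma(F_{k-1}-G_{k-1}).$$
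On $\Omega$ it follows that
$$\frac s2\|F_k-G_k\|_\lambda^2\le\|F_k-G_k\|_{T^{(k)}}^2\le4s\|L_\lambda^{-1/2}\Delta_k\|_K^2+4s\|F_{k-1}-G_{k-1}\|_\lambda^2 .$$
By induction on $k\le\nu$,
\begin{equation}\label{eq:pooled}
\frac s2\,\bE_\Omega\|F_k-G_k\|_\lambda^2\le\bE_\Omega\|F_k-G_k\|_{T^{(k)}}^2\le C\lambda^{-\beta}.
\end{equation}
On $\Omega$ we have $\tau_i\le\min\{1,2\cN_{x_i}/s\}$. So \eqref{eq:V} and \eqref{eq:pooled} imply
\begin{align}
\bE_\Omega\sum_i\tau_i(y_i-F_k(x_i))^2&\le4\bE\left[(y-G_k(x))^2\cN_x\right]+2\bE_\Omega\|F_k-G_k\|_{T^{(k)}}^2\nonumber\\
&\le C\lambda^{-\beta}.\label{eq:residual}
\end{align}

Next consider one processor, and write $w=w_j^{(k)}$. By \eqref{eq:rkn},
$$f_{j,k}-F_k=\left(\cA^{(k)}_w(F_{k-1})-F_k\right)+\sigma\big(T_w^{(k)}\big)^{-1}(f_{j,k-1}-F_{k-1}).$$
We bound the first term by \eqref{eq:var1}, applied conditionally on $D$, and \eqref{eq:residual}. For the second term, $T^{(k)}_w\ge\frac s4L_\lambda$ on $\Omega$ by Proposition \ref{prop:barrier}, so \eqref{eq:inverse} applies with $b=4$. Thus
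$$\bE_\Omega\|f_{j,k}-F_k\|_\lambda^2\le\frac{C\lambda^{-\beta}}{qs}+32\,\bE_\Omega\|f_{j,k-1}-F_{k-1}\|_\lambda^2 .$$
By induction, the left side is at most $C\lambda^{-\beta}/(qs)$ for all $k\le\nu$.

Finally, condition on $D$ and on the dealings of the first $k-1$ parts, and apply Proposition \ref{prop:mart} with $g_j=f_{j,k-1}$ and $S=L_\lambda$. The conditional mean of $\overline f_k-F_k$ is $\sigma(T^{(k)})^{-1}(\overline f_{k-1}-F_{k-1})$, and its conditional variance is bounded by \eqref{eq:varm}. Using \eqref{eq:inverse} with $b=2$, we get
$$\bE_\Omega\|\overline f_k-F_k\|_\lambda^2\le4\,\bE_\Omega\|\overline f_{k-1}-F_{k-1}\|_\lambda^2+\frac2{m^2}\sum_j\bE_\Omega\|f_{j,k}-F_k\|_\lambda^2 .$$
Hence $\bE_\Omega\|\overline f_\nu-F_\nu\|_\lambda^2\le C\lambda^{-\beta}/(mqs)$. The claim follows from \eqref{eq:pooled} and $mq\le1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
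We shall take $B\ge1$. Then
$$N^{-\frac1{2r+\beta}}\le\lambda\le BN^{-\frac1{2r+\beta+1}},$$
and $N\lambda\ge N^\eta$ with $\eta=1-\frac1{2r+\beta}>0$. Put $\xi=2\log N$. For large $N$ we have $18/s\le\lambda\le1$, $\xi\le\lambda^{-\beta}$ and $m\ge1$. Also $mq\le\frac14$. By Lemma \ref{lem:operator}, $\Pr[\Omega^c]$ decays faster than any power of $N$. Choose an integer $\kappa$ with $(\kappa/2-1)\eta\ge2$, and put
$$A=100\kappa,\qquad C_1=520\nu A(4C_0+3),\qquad c=\frac1{2C_1}.$$
Choose $B$ so that $C_1B^{-\beta}\le a/2$.

We first show that the limits $n$ and $Q$ are respected with confidence at least $1-C/N$. Apply Lemma \ref{lem:scalar} to the variables $\lambda\cN_{x_i}$, and recall that $\tau_i\le2\cN_{x_i}/s$ on $\Omega$. With confidence at least $1-C/N$, every part has
\begin{equation}\label{eq:d}
d+\xi\le4\cN(\lambda)+3\xi\le(4C_0+3)\lambda^{-\beta}.
\end{equation}
By Theorem \ref{thm:deal} (iii), outside a further event of probability $C/N$, each processor receives at most $n/2+C_1\lambda^{-\beta}\le n$ observations, and there are at most $C_1m\lambda^{-\beta}$ duplicates. If $Q\lambda^\beta\ge N\lambda$, then $m\le2cQ\lambda^\beta$, and this number is at most $Q$. If $Q\lambda^\beta<N\lambda$, then $m\le2cN\lambda\le4\nu c\sigma$. So Theorem \ref{thm:deal} (iv) applies with $\bar\tau=1/\sigma$, and by the choice of $\kappa$ there is no duplicate at all with confidence at least $1-C/N$.

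When a limit is violated, the output is $0$ and its squared error is at most $1$. On $\Omega^c$ we use a crude bound. All weights are at most $2/q\le8N$, so \eqref{eq:rkn} gives $\|\overline f\|_K\le8\nu N/\lambda\le8\nu N^2$. Combining these facts with Proposition \ref{prop:error}, \eqref{eq:approx} and $qs\ge n/(8\nu)$, we obtain
$$\bE\|\overline f-f^*\|_\rho^2\le C\left(\lambda^{2r}+\frac{\lambda^{-\beta}}{mn}+\frac1N\right).$$
Since $\lambda\ge\Lambda$, we have $N\ge\lambda^{-(2r+\beta)}$, and at least one of $nN\lambda$ and $nQ\lambda^\beta$ is also at least $\lambda^{-(2r+\beta)}$. Therefore $mn\ge\frac c2\lambda^{-(2r+\beta)}$, and the right side is at most $C\lambda^{2r}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cheap}]
Here $s=N$ and the probabilities $p_{tj}$ depend only on the inputs. Take $\xi=2\log N$. By Lemma \ref{lem:scalar}, used as in the proof of Theorem \ref{thm:deal} (iii), and by \eqref{eq:d}, the following holds with confidence at least $1-C/N$. Every block has at most $n/2+C_2\lambda^{-\beta}\log N$ elements, and there are at most $C_2m\lambda^{-\beta}\log N$ duplicates, where $C_2$ depends only on $C_0$. There is no duplicate if $600m\log N\le N\lambda$, since then $\sum_jp_{tj}\le1$ for all $t$. So both limits are respected if $B$ is large and $c$ is small.

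For each $j$ apply Lemma \ref{lem:bernstein} on the span of the $K_{x_i}$, with
$$Z_i=(1-w_{ij})T^{-1/2}P_iT^{-1/2},\qquad U=\frac1{100\log N},\qquad V=UI,\qquad t=\frac12 .$$
It shows that $T_{w_j}\ge\frac12T$ with confidence at least $1-4N^{-9}$. With Lemma \ref{lem:operator}, the event that $T_{w_j}\ge\frac N4L_\lambda$ for all $j$ has probability at least $1-CN^{-8}$. Its complement contributes at most $C/N$ to the error, because $\|\overline f\|_K\le4N^2$.

On this event, which does not involve the labels, the average of the local estimators differs from $f^*$ by
$$-\frac1m\sum_j\sigma T_{w_j}^{-1}f^*+\sum_i(y_i-f^*(x_i))\,\frac1m\sum_jw_{ij}T_{w_j}^{-1}K_{x_i}.$$
By \eqref{eq:inverse} and $\frac12\le r\le1$, the first term has $\|\cdot\|_\lambda$-norm at most $4\lambda\|L_\lambda^{-1/2}f^*\|_K\le4\lambda^r$. Put $\bar w_i=\frac1m\sum_jw_{ij}$. Given the inputs and the weights, the second term is a sum of independent centered vectors. By \eqref{eq:inverse}, its second moment is at most $16N^{-2}\sum_i\bar w_i^2\cN_{x_i}$. The $\chi_{ij}$, $j\le m$, are nonpositively correlated, so $\bE^*\bar w_i^2\le1+\frac1{mq}$. The error is therefore at most $C(\lambda^{2r}+\lambda^{-\beta}/(mn)+1/N)$. As before, $\lambda\ge\tilde\Lambda$ gives $mn\ge\frac c2\lambda^{-(2r+\beta)}$, and the theorem follows.
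\end{proof}

\section{Lower bounds for distributed regression}\label{sec:lower}

In the construction below, the information about each coefficient of $f^*$ is spread evenly over the common inputs. Only a block that contains a particular rare input can contribute to that coefficient.

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
For large $N$ we have $\Lambda^{-\beta}\ge4$. Let $d$ be the power of two in $(\Lambda^{-\beta}/8,\Lambda^{-\beta}/4]$, so that $d\Lambda\le\fr14$. Let $\varepsilon_1,\ldots,\varepsilon_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, and let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis of $\RR^d$. We use the linear kernel on the following points of the unit ball of $\RR^{2d}$:
\begin{itemize}
\item the common inputs $\sqrt\Lambda\,(\varepsilon_l,0)$, $l\le d$, each of mass $\frac1{2d}$;
\item the rare inputs $\mathbf z_k=(\mathbf e_k,\mathbf e_k)/\sqrt2$, $k\le d$, each of mass $\Lambda$;
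\item the origin, which carries the remaining mass.
\end{itemize}
Then $\cH_K=\RR^{2d}$ and
$$L_K=\frac\Lambda2\begin{pmatrix}2I&I\\I&I\end{pmatrix},\qquad\frac\Lambda6I\le L_K\le2\Lambda I .$$
So $\cN(\lambda)\le2d(2\Lambda/\lambda)^\beta\le\lambda^{-\beta}$, and \eqref{eq:cap} holds.

Let $\alpha^2=c_1\Lambda^{2r+\beta}$ with a small constant $c_1$. For $\theta\in\{\pm1\}^d$ put $f_\theta=\alpha\Lambda^{-1/2}(\theta,-\theta)$. This function equals $\alpha\langle\theta,\varepsilon_l\rangle$ at the $l$-th common input and vanishes at the other points. Hence
$$\|L^{-r}f_\theta\|_\rho^2\le(6/\Lambda)^{2r}\alpha^2d/2\le1$$
for small $c_1$, which is \eqref{eq:reg}. Let $\Theta$ be the set of $\theta$ with $\max_l\langle\theta,\varepsilon_l\rangle^2\le2d\log(8d)$. By Hoeffding's inequality, $\Theta$ contains at least three quarters of $\{\pm1\}^d$. For $\theta\in\Theta$ and small $c_1$,
$$\|f_\theta\|_\infty^2\le\tfrac12c_1\Lambda^{2r}\log(2/\Lambda)\le\tfrac14 .$$
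For these $\theta$, let $\rho_\theta$ have labels in $\{\pm1\}$ with conditional mean $f_\theta$.

Fix an $(n,Q)$-scheme, and let $b_k$ be coordinate $d+k$ of its output. Then
\begin{equation}\label{eq:coord}
\|\overline f-f_\theta\|_\rho^2\ge\frac\Lambda6\|\overline f-f_\theta\|_K^2\ge\frac16\sum_{k=1}^d\left(\sqrt\Lambda\,b_k+\alpha\theta_k\right)^2 .
\end{equation}
Let $U_k$ be the union of the blocks that contain an observation with input $\mathbf z_k$. No other input has a nonzero coordinate $d+k$. Therefore $b_k$ is a function of
$$O_k=\left(\bx,\omega,(y_i)_{i\in U_k}\right).$$

We now count. Let $N_{\rm rare}$ be the number of observations with a rare input, so that $\bE N_{\rm rare}=Nd\Lambda$. There are at most $N_{\rm rare}+Q$ pairs $(i,j)$ with $x_i$ rare and $i\in J_j$. Each pair contributes at most $n$ indices to one of the sets $U_k$. Since also $|U_k|\le N$,
$$\frac1d\sum_k\bE|U_k|\le\min\left\{N,\ nN\Lambda+8nQ\Lambda^\beta\right\}\le9\Lambda^{-(2r+\beta)}.$$
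For the last step, either $\Lambda=N^{-1/(2r+\beta)}$, or both $nN\Lambda$ and $nQ\Lambda^\beta$ are at most $\Lambda^{-(2r+\beta)}$. These expectations do not depend on $\theta$. Thus at least $d/2$ indices $k$ satisfy $\bE|U_k|\le18\Lambda^{-(2r+\beta)}$.

Fix such a $k$, and let $\theta,\theta'\in\Theta$ differ only in coordinate $k$. At every input, $f_\theta$ and $f_{\theta'}$ lie in $[-\frac12,\frac12]$ and differ by at most $2\alpha$. The Kullback--Leibler divergence between the two laws of a label is at most their $\chi^2$-divergence, which is at most $\frac43(2\alpha)^2\le6\alpha^2$. Conditioning on $(\bx,\omega)$, the divergence between the two laws of $O_k$ is at most $6\alpha^2\bE|U_k|\le108c_1\le\frac12$ for small $c_1$. By Pinsker's inequality their total variation distance is at most $\frac12$. The two probabilities that the sign of $-b_k$ fails to identify the $k$-th coordinate thus add up to at least $\frac12$, and
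$$\bE_\theta\left(\sqrt\Lambda\,b_k+\alpha\theta_k\right)^2+\bE_{\theta'}\left(\sqrt\Lambda\,b_k+\alpha\theta_k'\right)^2\ge\frac{\alpha^2}2 .$$
Of the $2^{d-1}$ disjoint pairs that differ only in coordinate $k$, at least $2^{d-2}$ lie in $\Theta$. Summing over these pairs and over $k$ in \eqref{eq:coord} gives
$$\max_{\theta\in\Theta}\bE_\theta\|\overline f-f_\theta\|_\rho^2\ge2^{-d}\sum_{\theta\in\Theta}\bE_\theta\|\overline f-f_\theta\|_\rho^2\ge\frac{d\alpha^2}{96}\ge\frac{c_1}{768}\Lambda^{2r}.$$
This proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:limit}]
Put $\lambda_N=N^{-1/(2r+\beta)}$. By the definition of $\Lambda$, we have $\Lambda=\cO(\lambda_N)$ exactly when $\max\{n\lambda_N,\ nQ\lambda_N^\beta/N\}$ is bounded away from zero. This is condition \eqref{eq:limit}, and it is necessary by Theorem \ref{thm:lower}. Since $Q\le N$ and $\beta\le1$, it implies $n\ge a\lambda_N^{-\beta}$ for some $a>0$. So it is sufficient by Theorem \ref{thm:upper}.
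\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:rank}]
We may assume $\mu_{4n}>0$. Take noiseless labels with $f^*\in\cH_K$. Each step \eqref{eq:rkn} multiplies the error by the contraction $\sigma T_w^{-1}$. So a local estimator equals $Hf^*$, where $H$ does not depend on $f^*$ and $I-H$ is a product of contractions. Thus $\|H\|\le2$. Also $H$ has rank at most $n$, so its trace norm is at most $2n$.

By convexity, $\bE\overline f=\overline Hf^*$ for an operator $\overline H$ of trace norm at most $2n$. Let $\varphi_k$ be the eigenfunctions of $L_K$, normalized in $\cH_K$. Some $k\le4n$ then satisfies $\langle\varphi_k,\overline H\varphi_k\rangle_K\le\frac12$. The function $f^*=\mu_k^{r-1/2}\varphi_k$ satisfies \eqref{eq:reg} and is bounded by $1$. By Jensen's inequality,
$$\bE\|\overline f-f^*\|_\rho^2\ge\mu_k\langle\overline Hf^*-f^*,\varphi_k\rangle_K^2\ge\tfrac14\mu_k^{2r}\ge\tfrac14\mu_{4n}^{2r}.$$
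This proves the proposition.
\end{proof}

\end{document}
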